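# How Many Subgroups and Which Scores Remove Confounding and Censoring Bias for Time-to-event Outcomes with Competing Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup analyses and doubly robust estimators both pool patients who are alike in some chosen respect. We determine how coarse this pooling can be. For any smooth estimand whose Hessian has constant signature, the best division into $M$ subgroups has worst-case bias of exact order $M^{-2/\kappa}$, where $\kappa$ is the larger of the numbers of positive and negative eigenvalues. For a difference in cumulative incidence functions with $J$ censoring times, $\kappa=2J+1$. Without censoring, this improves the $M^{-1}$ guarantee of propensity score subclassification to $M^{-2}$. With continuous-time censoring and bounded hazards the order is $1/\log M$, even in a randomized trial in which no covariate affects the cumulative incidence. Forming new subgroups at each censoring time restores $M^{-2}$. We also classify the smooth scores of least dimension that remove the bias completely. For one treatment arm with competing risks and $K$ treatment and censoring decisions, they are exactly the $2^K$ scores known from sequential double robustness. Without competing risks there are $(K+1)!$. The subdistribution hazard is not such a score, and it cannot by itself serve as the outcome model of a uniformly doubly robust estimator.

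## 1. Introduction

Tailoring treatment to patients requires effect estimates that remain valid after patients are grouped and variables are set aside. Li, Talisa and Chang (2024) take three such steps when estimating average treatment effects (ATEs) on the cumulative incidence function (CIF). They coarsen predictive variables into a few subgroups. They rank the other variables by the change that omitting them causes. They also model only the subdistribution hazard of Fine and Gray (1999), leaving the competing event aside. Each step raises the same question: which patients can be pooled without bias?

Without censoring there is a classical answer. One scalar, the propensity score, is sufficient (Rosenbaum and Rubin, 1983), and a few subclasses remove most of the bias (Cochran, 1968). With $M$ subclasses and no assumption linking the outcome to the score, the guarantee is $O(M^{-1})$; Wang et al. (2016) study growing $M$. Other scores include the prognostic score (Hansen, 2008) and, for Gaussian covariates, those of D'Amour and Franks (2021). Stratification is also used against dependent censoring (Malani, 1995; Murray and Tsiatis, 1996; Zhai and Hu, 2026), and Zeng (2004) reduces the covariates to two scores derived from working models. To our knowledge, the number of subgroups needed and the complete list of usable scores have not been determined.

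Doubly robust estimation offers another route. With $K$ treatment or censoring decisions, it suffices to model correctly, at each decision, either its probability or an outcome regression. This gives $2^K$ ways to be right (Molina et al., 2017; Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017), extending Bang and Robins (2005). Benkeser, Carone and Gilbert (2018) use these outcome regressions for the CIF. Rotnitzky, Smucler and Robins (2021) characterize parameters with a product-form bias, and Ying (2024) characterizes robustness under a given parameterization. These results leave open whether a different choice of nuisance functions would give other ways to be right.

In this study we answer both questions. The primary contribution is a sharp law for the number of subgroups, valid for a general class of smooth estimands. Its upper bound comes from a construction that makes every subgroup nearly unbiased at once. We then classify all smooth scores of minimal dimension. The classification shows that sequential double robustness is complete under competing risks, and that ordinary survival analysis has many more robust models. Finally, we obtain sharp rates in continuous time and show that modeling the subdistribution does not reduce the adjustment needed for censoring.

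Section 2 sets up the data and defines the bias of pooling. Section 3 states the results, Section 4 gives two exact numerical examples, and Section 5 discusses their scope. All proofs are in the Web Appendices.

## 2. Setting and Notation

### 2.1 Time-to-event data with competing risks

We observe $n$ independent copies of $(X,A,\tilde T,\tilde\Delta)$. Here $X$ collects baseline covariates, $A\in\{0,1\}$ is treatment, $\tilde T$ is follow-up time, and $\tilde\Delta\in\{0,1,2\}$ indicates censoring, the main event or the competing event. We assume consistency, no unmeasured confounding, positivity and independent censoring, given $X$.

Let $P_x$ be the law of $(A,\tilde T,\tilde\Delta)$ given $X=x$. The potential CIF at $t_0$ under treatment $a$ is $\phi_a(P_x)$, where $\phi_a$ is the functional of Aalen and Johansen (1978) in arm $a$. The ATE is $\Psi=E\phi(P_X)$ with $\phi=\phi_1-\phi_0$. We also write $\phi$ for the mean in a single arm when that is the target. All results can be applied inside a prespecified clinical subgroup.

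In discrete time we describe an arm by a finite rooted tree, whose $K$ internal nodes are called *checkpoints*. A subject arriving at a checkpoint either leaves, by receiving another treatment or being censored, or stays and moves to one of its children. Leaves carry outcome values. Every checkpoint has at least two children, and sibling leaves have different values.

Let $u_v$ be the probability of arriving at node $v$, with $u_{\rm root}=1$. Let $w_v=\sum_c u_c$, summed over the children of $v$, be the probability of arriving and staying. The laws under which all paths have positive probability form an open convex set $\Omega$ in the coordinates $(u_v)$. Define
$$
g_v=\frac{w_v}{u_v},\qquad Q_v=\sum_{c}\frac{u_c}{w_v}\,Q_c ,
$$
where $Q_c$ is the outcome value when $c$ is a leaf. The counterfactual mean is $Q_{\rm root}$. A law is *regular* if at every checkpoint the values $Q_c$ of the children are not all equal.

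Two trees are of special interest.

* The *competing-risks chain* has checkpoints $1,\dots,K$. The first is treatment assignment, and the others are $J=K-1$ censoring times. Checkpoint $k<K$ has three children: the main event in period $k$ (value 1), the competing event (value 0), and checkpoint $k+1$. Checkpoint $K$ has two leaves, with values 1 and 0. If $F_1$ is the CIF and $S$ is event-free survival, then
$$
Q_k=\frac{F_1(K)-F_1(k-1)}{S(k-1)}. \tag{1}
$$
* The *survival chain* is the same tree without the competing event.

All laws on these chains are regular. Discrete time-varying covariates and treatments give larger trees. For the ATE we use two trees with $K$ checkpoints each, whose roots have staying probabilities $\pi$ and $1-\pi$.

### 2.2 Subgroups, scores and the bias of pooling

A subgroup $\mathcal V$ is an event determined by $X$ and an independent uniform variable $\xi$, which serves to break ties. Its bias is
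$$
\operatorname{bias}(\mathcal V)=\phi\{E(P_X\mid\mathcal V)\}-E\{\phi(P_X)\mid\mathcal V\}. \tag{2}
$$
This is the large-sample error of the unadjusted Aalen–Johansen analysis in $\mathcal V$. For a distribution $\mu$ on laws, $\operatorname{bias}(\mu)$ denotes (2) when $P_X\sim\mu$. For a convex model $\mathcal K$, define
$$
B(M)=\sup\ \inf\ \max_i|\operatorname{bias}(\mathcal V_i)| .
$$
The supremum is over all populations with $P_X\in\mathcal K$, and the infimum is over partitions into at most $M$ subgroups. The partition may use full knowledge of the population.

A *score* of dimension $m$ is a map $\eta$ from laws to $\mathbb R^m$, so that a subject with covariates $x$ has score $\eta(P_x)$. A score is *valid* if every distribution on one of its level sets has zero bias. Equivalently, $\phi$ is affine on the convex hull of each level set. This is collapsibility in the spirit of Whittemore (1978).

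Valid scores are also the nuisance functions on which robustness can rest. Put
$$
R(P,P')=\phi(P)-\phi(P')-\nabla\phi(P')(P-P').
$$
The uncentered influence function computed at a working law $P'$ has expectation $\phi(P)-R(P,P')$ under $P$.

**Lemma 1.** *Scores and robustness.*

(a) If $P$ and $P'$ have the same value of a valid score, then $R(P,P')=0$.

(b) Let $\mu$ be a finitely supported distribution on laws, with mean $\bar P$, and let $X$ be uniform on $[0,1]$. Consider the models in which every $P_x$ is in the support of $\mu$, together with the model $P_x\equiv\bar P$. For every $n$, every estimator has worst-case mean absolute error at least $|\operatorname{bias}(\mu)|/2$ over these models.

By (a), the one-step estimating function is unbiased whenever the working law gets a valid score right. Part (b) is the mixing argument of Robins and Ritov (1997). It shows that correctness of an invalid score cannot protect any estimator uniformly, if that estimator must also be consistent when the covariates are irrelevant.

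## 3. Subgroup Adjustment Framework

### 3.1 The number of subgroups

Our first result applies to a general estimand.

**Theorem 1.** *Sharp bias of $M$ subgroups.* Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior. Suppose that $\phi$ is $C^3$ on a neighborhood of $\mathcal K$, and that its Hessian has $\kappa_+$ positive and $\kappa_-$ negative eigenvalues at every point there. If $\kappa=\max(\kappa_+,\kappa_-)\ge1$, there are constants $0<c<C<\infty$ such that
$$
cM^{-2/\kappa}\le B(M)\le CM^{-2/\kappa}\qquad\text{for all }M\ge1 .
$$
The lower bound also holds for the standardized bias $|\sum_i\Pr(\mathcal V_i)\operatorname{bias}(\mathcal V_i)|$. Every continuous valid score on $\mathcal K$ has dimension at least $\kappa$.

For a definite Hessian, this is the exponent of vector quantization (Zador, 1982). The new point is that the positive and negative directions do not add. We build one partition whose cells have little positive bias and another whose cells have little negative bias. We then enlarge cells of each, in turn, until the remaining bias cancels. The proof is in Web Appendix B.

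On a tree, the remainder has the known product form (Luedtke et al., 2017; Rotnitzky et al., 2017)
$$
R(P,P')=-\sum_v\frac{u_v\,(g_v-g_v')(Q_v-Q_v')}{\prod_{y\preceq v}g_y'} . \tag{3}
$$
Here primes refer to $P'$, and $y\preceq v$ runs over $v$ and its ancestors. Web Appendix A shows that, at regular laws,
$$
\kappa_+=\kappa_-=K\ \text{ for one arm},\qquad \kappa_+=\kappa_-=2K-1\ \text{ for the ATE}. \tag{4}
$$

For the ATE with $J$ censoring times, the best bias is therefore of order $M^{-2/(2J+1)}$. With no censoring it is $M^{-2}$, however the outcome is related to the propensity score. With two censoring times, even $M=n$ subgroups can leave a pooling bias of larger order than $n^{-1/2}$.

### 3.2 Classification of minimal scores

For a set $I$ of checkpoints, define
$$
\eta_I=(g_v:v\in I;\ \ Q_v:v\notin I).
$$
These are the $2^K$ scores of sequential double robustness.

In the survival chain, let $u_{K+1}$ be the probability of arriving at the leaf that represents survival. For each injection $\sigma:\{1,\dots,K\}\to\{1,\dots,K+1\}$, define
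$$
\eta_\sigma=(u_{\sigma(k)}/w_k:\ k=1,\dots,K).
$$

We say that a score is *locally one of* a list if every nonempty open subset of $\Omega$ contains a nonempty open set on which the score has the same level sets as a member of the list.

**Theorem 2.** *All valid scores of minimal dimension.* In (a) and (b), assume that every checkpoint with another checkpoint as a child has at least three children. This holds in the competing-risks chain.

(a) For one arm, the $2^K$ scores $\eta_I$ are valid. Every valid $C^1$ score of dimension $K$ is locally one of them.

(b) For the ATE, consider the $4^{K-1}$ scores consisting of $\pi$ and one of $g_v,Q_v$ at each non-root checkpoint of each arm. These are valid, and every valid $C^1$ score of dimension $2K-1$ is locally one of them.

(c) For one arm of the survival chain, the $(K+1)!$ scores $\eta_\sigma$ are valid. Every set on whose convex hull $\phi$ is affine lies in a level set of one of them. Every valid $C^1$ score of dimension $K$ is locally one of them.

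Within each list, no two scores have the same level sets on an open set. For the chains in (a)–(c), a valid $C^1$ score of minimal dimension and everywhere full rank has the same level sets as a single member of the list throughout $\Omega$.

Part (a) is a converse to sequential double robustness, and it allows time-varying covariates. Part (b) with $K=1$ says that the propensity score is the only smooth scalar score that is always valid for the ATE. By part (c) and Lemma 1(a), the usual one-step estimating function for a survival probability is unbiased in $(K+1)!$ models. Thus the competing event reduces the number of minimal robust models from $(K+1)!$ to $2^K$. The proof is in Web Appendix C.

### 3.3 Continuous time

Take $t_0=1$. A law now consists of $\pi_1=\pi$, $\pi_0=1-\pi$, and the subdensities $p_{aj}(t)$ of $\tilde T$ on the events $\{A=a,\tilde\Delta=j\}$. With $Y_a(t)=\pi_a-\sum_j\int_0^tp_{aj}$,
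$$
\phi_a(P)=\frac1{\pi_a}\int_0^1p_{a1}(t)\exp\Big(\int_0^t\frac{p_{a0}}{Y_a}\Big)\,dt. \tag{5}
$$

Fix an integer $s\ge0$ and constants $\Lambda\ge1$ and $0<c_0\le1/4$. Let $\mathcal K_s$ contain the laws with $Y_a(1)\ge c_0$ whose subdensities and first $s$ weak derivatives are bounded by $\Lambda$. The case $s=0$ corresponds to bounded hazards. Continuity of a score refers to the uniform norm.

**Theorem 3.** *Sharp rates under continuous-time censoring.* For the ATE on $\mathcal K_s$:

(a) $B(M)\asymp(\log M)^{-(2s+1)}$ for $M\ge2$.

(b) Among continuous scores of dimension $m\ge1$, the least possible worst-case absolute bias within a level set is of order $m^{-(2s+1)}$.

Both lower bounds hold in a submodel in which $\pi\equiv1/2$ and the CIF of the main event does not depend on $X$. The lower bound in (a) also holds for the standardized bias.

With bounded hazards, bias $\varepsilon$ thus requires $\exp\{\Theta(1/\varepsilon)\}$ subgroups. No continuous finite-dimensional score does for censoring what the propensity score does for treatment. The proof is in Web Appendix D.

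### 3.4 Subgroups that change over time

The exponential cost comes from keeping the subgroups fixed. Consider the redistribution-to-the-right scheme, as in Malani (1995), with new subgroups at each checkpoint. Every subject starts with weight $1/n$. At each checkpoint, the weight of those who leave is transferred, in proportion to current weights, to those in the same subgroup who stay. The estimate is the total weight of main events.

**Theorem 4.** *Changing subgroups.* For one arm of either chain, suppose that $0<g_k^-\le g_k(P_x)\le g_k^+$ for all $x$. For every even $M$, there are at most $M$ subgroups at each checkpoint for which the population version of this scheme has absolute bias at most
$$
\frac1{M^2}\sum_{k=1}^K\frac{g_k^+-g_k^-}{g_k^-}.
$$

If every censoring probability is at most $\Lambda/K\le1/2$, the sum is at most $1/g_1^-+2\Lambda$. The bound is then uniform over time grids. The proof is in Web Appendix E.

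### 3.5 The subdistribution hazard and variable importance

The subdistribution hazard determines the CIF, so one might expect it to replace part of the adjustment for censoring. It does not.

**Corollary 1.** *No saving from the subdistribution.* In the two-arm competing-risks chain with $J\ge1$, fix $\pi$ and both CIFs of the main event at the values they take under some law in $\Omega$. On the resulting set of laws:

(a) Every continuous valid score has dimension at least $2J$, which is the dimension of the whole censoring mechanism.

(b) There is a population in which every partition into $M$ subgroups has absolute standardized bias at least $cM^{-1/J}$, for every $M$.

Consequently, even with $\pi$ known, no estimator of the ATE is uniformly consistent whenever either a working subdistribution hazard or a working censoring law is correct.

The last statement concerns all estimators, so it also limits the double robustness claimed by Li et al. (2024). The outcome regression that protects against a wrong censoring model is (1), which involves the competing event through $S$.

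Their prognostic importance measure is, in the population, the absolute average of (2) over strata of the retained covariates. It can therefore be positive for a variable that affects neither treatment nor the CIF.

## 4. Numerical Illustrations

Both examples have $K=2$ and a binary covariate with equally likely values. The calculations are exact.

### 4.1 A correct subdistribution model

Treatment is randomized, and $X$ has no effect in the control arm. In the treated arm, only competing events occur in period 1, and main events occur in period 2.

| | $S(1)$ | $g_2$ | $Q_2$ | $F_1(2)$ |
|---|---|---|---|---|
| $X=0$ | 1 | 0.9 | 0.2 | 0.2 |
| $X=1$ | 0.25 | 0.3 | 0.8 | 0.2 |

The pooled Aalen–Johansen value is
$$
0.625\times0.12/0.4875=2/13,
$$
whereas the true value is $1/5$.

A subdistribution model that omits $X$ is correct here. If the treatment and censoring models also omit $X$, the procedure never uses $X$. It then behaves as it would under $P_x\equiv\bar P$, where all three models are correct. Any procedure that is consistent there converges to $2/13$ in this example.

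### 4.2 A robust model outside the known list

Consider the following laws on the survival chain.

| | $w_1$ | $u_2$ | $w_2$ | $u_3$ | Survival probability |
|---|---|---|---|---|---|
| $X=0$ | 0.8 | 0.60 | 0.3 | 0.20 | 0.5 |
| $X=1$ | 0.4 | 0.36 | 0.3 | 0.10 | 0.3 |
| Pooled | 0.6 | 0.48 | 0.3 | 0.15 | 0.4 |

All four of $g_1,g_2,Q_1,Q_2$ differ between the two covariate values. Nevertheless, pooling has no bias, for any mixing proportion. The two laws share $(u_3/w_1,\,u_1/w_2)$, which is one of the additional scores in Theorem 2(c).

## 5. Discussion

We have determined how many subgroups are needed to control confounding and censoring bias, and which smooth scores of minimal dimension remove it. Both answers depend on the curvature of the estimand. Each censoring time adds one direction of each sign in each arm, whether or not the covariates affect the CIF. When censoring depends on covariates in a way that changes over time, adjustment should change over time as well.

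The partitions in Theorems 1 and 4 use the conditional outcome laws. They establish what subgroups can achieve in the population, and we do not give a sampling theory for learning them. The lower bounds apply to every partition, including one learned from an independent sample. They are worst-case bounds, and structure such as proportional censoring hazards can make adjustment much easier.

Minimal dimension cannot be dropped from Theorem 2(a). In the competing-risks chain with $K=2$, let $e_k$ be the probability of an observed main event in period $k$. Then
$$
\phi=\frac{e_1}{w_1}+\frac{u_2e_2}{w_1w_2}.
$$
The three-dimensional score $(w_2,e_1/w_1,e_2/w_1)$ is valid, but it determines neither $g_2$ nor $Q_2$. Classifying such larger scores remains open, as does the classification for general trees with binary branching.

## Supporting Information

Web Appendices A–E follow the references. No data were analyzed.

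## Web Appendix A: The Remainder, the Hessian and Lemma 1

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line. If $P\sim\mu$ has mean $\bar P$, then $\operatorname{bias}(\mu)=-E\,R(P,\bar P)$.

**A.1 Derivation of (3) and (4).** Allow arbitrary positive total mass by treating $u_{\rm root}$ as a coordinate. Put $\varphi_v=u_vQ_v$ and $q_v=\sum_c\varphi_c=w_vQ_v$. At a leaf, $\varphi_v$ is linear. At a checkpoint,
$$
\varphi_v=u_vq_v/w_v. \tag{A1}
$$
Each $\varphi_v$ is homogeneous of degree one, so its tangent at $P'$ is a linear form $\ell_v$. Differentiating (A1) gives
$$
\ell_v=u_vQ_v'+\Big(\sum_c\ell_c-w_vQ_v'\Big)\Big/g_v' .
$$
Hence $R_v=\varphi_v-\ell_v$ satisfies
$$
R_v=\Big\{\sum_cR_c-u_v(g_v-g_v')(Q_v-Q_v')\Big\}\Big/g_v' .
$$
Iteration proves (3). Its second-order part shows that the Hessian is the quadratic form
$$
-2\sum_v\omega_v\,dg_v\,dQ_v,\qquad \omega_v=u_v\Big/\prod_{y\preceq v}g_y>0. \tag{A2}
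$$

Parameterize $\Omega$ by the $g_v$ and the transition probabilities $\tau_c=u_c/w_v$, where $v$ is the parent of $c$. At a regular law, changing the transitions out of $v$ can move $Q_v$ to first order. It changes no $g$, and it changes $Q$ only at $v$ and its ancestors. By this triangular structure, the $2K$ forms $dg_v,dQ_v$ are linearly independent. Thus (A2) has signature $(K,K)$.

For the ATE, subtract the Hessians of the two arms. The two root terms combine into
$$
-2\,d\pi\,\{dQ_{{\rm root},1}/\pi+dQ_{{\rm root},0}/(1-\pi)\}.
$$
There are then $2K-1$ products of independent linear forms, which proves (4).

**A.2 Level sets of $\eta_I$.** Fix a value of $\eta_I$ and work upward from the leaves. Suppose that the constraints below $v$ are linear and make $q_v$ equal to a fixed linear form.

* If $v\in I$, the constraint $w_v=g_vu_v$ is linear, and $\varphi_v=q_v/g_v$.
* If $v\notin I$, the constraint $q_v=Q_vw_v$ is linear, and $\varphi_v=Q_vu_v$.

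By induction, each level set is the intersection of $\Omega$ with an affine space, and $\phi$ is affine on it. Applying this in both arms proves the same for the scores in Theorem 2(b).

**A.3 Proof of Lemma 1.** In (a), $\phi$ is affine on the segment from $P'$ to $P$, so it equals its tangent there.

For (b), we may truncate the estimator to a bounded interval containing all the target values. Divide $[0,1]$ into $N$ equal intervals, and assign to each an independent draw from $\mu$ as its value of $P_x$. With probability at least $1-n^2/N$, the subjects fall in different intervals. Averaged over the draws, the law of the sample is therefore within total variation $n^2/N$ of its law under $P_x\equiv\bar P$.

As $N\to\infty$, the target converges in probability to $\int\phi\,d\mu$. Under $P_x\equiv\bar P$, it equals $\phi(\bar P)$. By the triangle inequality, the two risks have a sum whose lower limit is at least $|\operatorname{bias}(\mu)|$. ∎

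## Web Appendix B: Proof of Theorem 1

Write $H(P)$ for the Hessian of $\phi$. We use the Borsuk–Ulam theorem: a continuous map from the sphere $S^m$ to $\mathbb R^m$ takes the same value at some pair of antipodal points. Its use for approximation lower bounds is standard (DeVore, Howard and Micchelli, 1989).

### B.1 Lower bounds

**Lemma B1.** Let $\Gamma$ be a $C^1$ map from a neighborhood of $0\in\mathbb R^k$ into the model. Suppose that the quadratic form
$$
z\mapsto (D\Gamma(0)z)^\top H(\Gamma(0))\,(D\Gamma(0)z)
$$
is definite. On the image of a sufficiently small ball:

(i) every continuous valid score has dimension at least $k$;

(ii) there is a population whose absolute standardized bias is at least $cM^{-2/k}$ for every partition into $M$ subgroups.

*Proof.* Replacing $\phi$ by $-\phi$ if necessary, take the form to be positive. Let $Z,Z'$ be independent with a common distribution on a ball of radius $r$. Put $P=\Gamma(Z)$, $P'=\Gamma(Z')$ and $H_0=H(\Gamma(0))$. Taylor's theorem gives, uniformly as $r\to0$,
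$$
E\,R(P,\bar P)=\tfrac14E\{(P-P')^\top H_0(P-P')\}+o(1)E|P-P'|^2 .
$$
Also $P-P'=D\Gamma(0)(Z-Z')+o(1)|Z-Z'|$. For a small fixed $r$, every distribution on the ball therefore satisfies
$$
-\operatorname{bias}\ge c\,E|Z-EZ|^2. \tag{B1}
$$

A continuous score of dimension less than $k$ agrees at two antipodal points of the boundary sphere. Their equal mixture has nonzero bias by (B1). This proves (i).

For (ii), let $X=Z$ be uniform on the ball, and let $z_i=E(Z\mid\mathcal V_i)$. Applying (B1) within each subgroup gives
$$
-\sum_i\Pr(\mathcal V_i)\operatorname{bias}(\mathcal V_i)\ge c\,E\min_i|Z-z_i|^2\ge c\,M^{-2/k}.
$$
The last step holds because $M$ balls of radius a small multiple of $M^{-1/k}$ cover at most half the volume. ∎

For Theorem 1, take $\Gamma$ affine through an interior point, along a $\kappa$-dimensional subspace on which $H$ is definite.

### B.2 Combining two one-sided partitions

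**Lemma B2.** Let $\beta(\mathcal V)$ be a continuous function of the conditional mean, given $\mathcal V$, of a bounded random vector. Let $\mathcal U$ and $\mathcal L$ be finite partitions such that

* $\beta\le\varepsilon$ on every non-null subset of a cell of $\mathcal U$;
* $\beta\ge-\varepsilon$ on every non-null subset of a cell of $\mathcal L$.

Then there is a partition, up to a null set, into at most $|\mathcal U|+|\mathcal L|$ subgroups with $|\beta|\le\varepsilon$ in each.

*Proof.* Let $\mathcal R$ be the set not yet assigned, initially the whole space. Stop when $\mathcal R$ is null.

If $\beta(\mathcal R)\ge0$, choose $U\in\mathcal U$ with $U\cap\mathcal R$ non-null. If $\beta(U\cap\mathcal R)\ge0$, make $U\cap\mathcal R$ a subgroup. Its value of $\beta$ lies in $[0,\varepsilon]$. Otherwise consider
$$
\mathcal R_t=\mathcal R\cap(U\cup\{\xi\le t\}),\qquad 0\le t\le1 .
$$
Since $\xi$ has no atoms, $\beta(\mathcal R_t)$ is continuous. It is negative at $0$ and nonnegative at $1$. Choose $t$ with $\beta(\mathcal R_t)=0$, and make $\mathcal R_t$ a subgroup.

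If $\beta(\mathcal R)<0$, proceed in the same way with $\mathcal L$ and the signs reversed. Every step removes all that remains of at least one cell of $\mathcal U$ or $\mathcal L$. ∎

### B.3 Constructing the one-sided partitions

Since $H$ has constant rank, its pseudoinverse $H^\dagger$ and the projector $\Pi_0$ onto its kernel are $C^1$. Its nonzero eigenvalues are bounded away from zero on $\mathcal K$.

Differentiate $H\Pi_0=0$ and multiply on the left by $\Pi_0$. This gives $D^3\phi(k,k,\cdot)=0$ for every $k\in\ker H$. Any vector $h$ can be written as $k+h^\perp$, with $k\in\ker H$ and $|h^\perp|\le C|Hh|$. Therefore
$$
|D^3\phi(h,h,\cdot)|\le C|h|\,|Hh|. \tag{B2}
$$

Let $P$ have any distribution on the part of $\mathcal K$ within distance $r$ of a point $P_0\in\mathcal K$. Put
$$
h=P-\bar P,\qquad v(z)=H(\bar P+zh)h,\qquad v=v(0).
$$
Then $Ev=0$. By (B2), $|v'(z)|\le Cr|v(z)|$. Gronwall's inequality gives $v(z)=v+O(r|v|)$ on $[0,1]$.

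We have $h^\top v(z)=v(z)^\top H^\dagger(\bar P+zh)v(z)$. Integrating along the segment yields
$$
\nabla\phi(P)-\nabla\phi(\bar P)=v+O(r|v|), \tag{B3}
$$
$$
R(P,\bar P)=\tfrac12v^\top H^\dagger(P_0)v+O(r|v|^2). \tag{B4}
$$

Let $\Pi_-$ project onto the negative eigenspace of $H(P_0)$. As $v$ lies in the range of $H(\bar P)$, its component in $\ker H(P_0)$ is $O(r|v|)$. For small $r$, (B4) therefore implies
$$
R(P,\bar P)\ge c|v|^2-C|\Pi_-v|^2 .
$$
Write $\operatorname{var}$ for the sum of coordinate variances. By (B3) and $Ev=0$,
$$
E|\Pi_-v|^2\le2\operatorname{var}\{\Pi_-\nabla\phi(P)\}+Cr^2E|v|^2 .
$$
Fix $r$ small enough that the last term is absorbed by $cE|v|^2$. The choice is uniform in $P_0$. We obtain
$$
\operatorname{bias}\le C\operatorname{var}\{\Pi_-\nabla\phi(P)\}. \tag{B5}
$$

Divide $\mathcal K$ into finitely many pieces, each inside a ball of radius $r$. Subdivide each piece by a grid of side $\delta\le1$ in the $\kappa_-$ coordinates of $\Pi_-\nabla\phi$. This gives $O(\delta^{-\kappa_-})$ cells. By (B5), every distribution on a cell has bias at most $C\delta^2$.

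The same construction for $-\phi$ gives $O(\delta^{-\kappa_+})$ cells on which the bias is at least $-C\delta^2$. Apply Lemma B2 to the preimages of these partitions, with $\beta=\operatorname{bias}$. It yields $O(\delta^{-\kappa})$ subgroups, each with absolute bias at most $C\delta^2$.

Taking $\delta$ to be a sufficiently large multiple of $M^{-1/\kappa}$ proves the upper bound for large $M$. Enlarging $C$ covers the remaining $M$. ∎

## Web Appendix C: Proof of Theorem 2

The scores in (a) and (b) are valid by A.2. Call a law *generic* if sibling values $Q_c$ are pairwise distinct and
$$
\tau_c(Q_c-Q_{c''})+\tau_{c'}(Q_{c'}-Q_{c''})\ne0 \tag{C1}
$$
for every three distinct siblings $c,c',c''$.

At a checkpoint, $Q_c$ is a nonconstant polynomial in the transition probabilities of its own subtree. Each excluded equality is thus a nontrivial polynomial equation. The generic laws form a dense open set of regular laws.

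Let $\mathcal N(P)$ be the set of laws with the same values of all $g_v$ and $Q_v$ as $P$. By A.2, it is the intersection of $\Omega$ with an affine space. At a regular $P$, its directions are those annihilated by every $dg_v$ and $dQ_v$. They lie in $\ker H(P)$ by (A2).

### C.1 A minimal level set contains $\mathcal N(P)$

Let $d=\dim\Omega$, and let $\eta$ be a valid $C^1$ score of dimension $\kappa$, with $\kappa$ as in (4). Every nonempty open set contains a nonempty open set $O$ of generic laws on which $d\eta$ has constant rank.

Let $\mathcal F$ be a nonempty level set of $\eta$ in $O$, and let $\mathcal A$ be its affine hull. The constant rank theorem gives $\dim\mathcal F\ge d-\kappa$. By validity, $\phi$ is affine on the convex hull of $\mathcal F$, which has nonempty interior in $\mathcal A$. Since $\phi$ is real analytic, it is affine on all of $\mathcal A\cap\Omega$.

For every $P\in\mathcal F$, the form $H(P)$ therefore vanishes on the direction space of $\mathcal A$. A subspace on which a form of signature $(\kappa,\kappa)$ vanishes has dimension at most $d-\kappa$. If equality holds, it contains the kernel, since otherwise adding the kernel would give a larger such subspace. It follows that
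$$
\operatorname{rank}d\eta=\kappa,\qquad \dim\mathcal A=d-\kappa,\qquad \mathcal N(P)\subset\mathcal A\quad(P\in\mathcal F). \tag{C2}
$$

### C.2 Poles cannot cancel

Take $P,P'\in\mathcal F$. Call a checkpoint $v$ *discordant* if both $g_v\ne g_v'$ and $Q_v\ne Q_v'$. We show that no checkpoint is discordant in (a), and no non-root checkpoint is discordant in (b).

Suppose otherwise, and choose such a checkpoint $v$ with no discordant descendant. For $\tilde P\in\mathcal N(P)$, regard the homogeneous functions of A.1 as rational functions of $z$ along $\tilde P+zP'$. By (C2) and homogeneity, the estimand is affine in $z$. In particular, it has no pole.

By (A1) and induction, each $\varphi_c$ strictly below $v$ is affine in $z$. Indeed, at each checkpoint there, either $u/w$ or $q/w$ is constant. Thus $q_v$ is affine in $z$.

The denominator $w_v$ vanishes at $z_0=-w_v(\tilde P)/w_v(P')$. At this point,
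$$
u_v(z_0)=w_v(\tilde P)(1/g_v-1/g_v')\ne0,\qquad q_v(z_0)=w_v(\tilde P)(Q_v-Q_v')\ne0 .
$$
So $\varphi_v$ has a pole at $z_0$. If $v$ is the root in (a), this is already a contradiction.

Otherwise the parent of $v$ has two further children $c,c'$. Change its transition probabilities to $v,c,c'$ by
$$
\theta(e_v,e_c,e_{c'})=\theta\,(Q_c-Q_{c'},\ Q_{c'}-Q_v,\ Q_v-Q_c).
$$
This preserves their sum and the parent's value of $Q$. For small $\theta$, it therefore gives a law $\tilde P\in\mathcal N(P)$.

The masses in the subtrees of $v,c,c'$ are multiplied by $1+\theta\lambda_v$, $1+\theta\lambda_c$ and $1+\theta\lambda_{c'}$, where $\lambda_y=e_y/\tau_y$. All other masses are unchanged.

We have $\lambda_v\ne0$. Also $\lambda_v\ne\lambda_c$, because equality together with
$$
e_v(Q_v-Q_{c'})+e_c(Q_c-Q_{c'})=0
$$
would contradict (C1). Similarly, $\lambda_v\ne\lambda_{c'}$.

It follows that, for any checkpoint $y$ outside the subtree of $v$, the zero of $u_y$ or of $w_y$ coincides with $z_0$ for at most one value of $\theta$. Choose a small $\theta$ avoiding these finitely many values.

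Now follow (A1) from $v$ up to the root. At each step we add functions with no pole at $z_0$, and multiply by a factor $u_y/w_y$ that is finite and nonzero there. The pole survives. In (b), the other arm has no pole at $z_0$ either. This is a contradiction.

### C.3 Proof of (a) and (b)

At each checkpoint covered by C.2, any two laws in $\mathcal F$ agree in $g_v$ or in $Q_v$. Hence one of these functions is constant on $\mathcal F$. To see this, suppose two laws differ in $g_v$, so that they share $Q_v$. Any third law differs in $g_v$ from at least one of them and must share that $Q_v$ too.

In (a), $\mathcal F$ thus lies in a level set of some $\eta_I$.

In (b), the two root functions $q_1,q_0$ are affine along $P+zP'$. The estimand there equals
$$
(1+z)\Big\{\frac{q_1(z)}{\pi+z\pi'}-\frac{q_0(z)}{1-\pi+z(1-\pi')}\Big\}.
$$
If $\pi\ne\pi'$, the zeros of the two denominators and of $1+z$ are distinct. Absence of poles then forces both root values of $Q$ to agree at $P$ and $P'$.

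By the preceding argument, either $\pi$ or the pair of root values is constant on $\mathcal F$. The second possibility imposes $2K$ independent constraints in total, contradicting (C2). Hence $\pi$ is constant.

In both cases, comparing dimensions shows that $\ker d\eta$ equals the kernel of the derivative of a listed score at each point of $O$. These finitely many kernels are distinct, by the independence proved in A.1, and they vary continuously. The choice of listed score is therefore locally constant. Two submersions with the same kernels have the same level sets on a sufficiently small neighborhood. This proves (a) and (b).

### C.4 Proof of (c) and of the global statement

In homogeneous coordinates, the survival probability is
$$
u_1-\varphi_{\rm root}=\frac{u_1u_2\cdots u_{K+1}}{w_1\cdots w_K}. \tag{C3}
$$
On a level set of $\eta_\sigma$, which is convex, (C3) is a constant times the one unused coordinate $u_j$. Thus $\eta_\sigma$ is valid.

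Conversely, suppose that $\phi$ is affine on the convex hull of a nonempty set. On the linear span of that set, (C3) gives a polynomial identity
$$
u_1\cdots u_{K+1}=\ell\,w_1\cdots w_K
$$
for some linear form $\ell$. None of these forms is zero. By unique factorization, the forms $w_k$ are proportional to forms $u_{\sigma(k)}$ with distinct indices. The set therefore lies in a level set of $\eta_\sigma$.

The variables $u_2,\dots,u_{K+1},w_1,\dots,w_K$ are free coordinates on $\Omega$. Taking logarithms shows that the derivatives of the $\eta_\sigma$ have rank $K$ and distinct kernels. The local classification now follows from (C2), as in C.3.

Finally, consider one of the chains, and suppose that $\eta$ has full rank everywhere. The listed kernels are distinct at every point of $\Omega$. By continuity and connectedness, $\ker d\eta$ agrees with the same one throughout $\Omega$.

Thus $\eta$ is constant on each convex level set of that listed score. A level set of $\eta$ cannot be larger, because its affine hull has dimension at most $d-\kappa$, by the argument in C.1. ∎

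## Web Appendix D: Proof of Theorem 3

### D.1 Upper bounds

For a difference $\delta$ of two laws, define
$$
\|\delta\|_0=|\delta\pi|+\max_{a,j}\sup_t\Big|\int_0^t\delta p_{aj}\Big|,\qquad
\|\delta\|_1=\|\delta\|_0+\max_{a,j}\|\delta p_{aj}\|_\infty .
$$
Drop the arm index and write (5) as $\int p_1e^L$, where $L(t)=-\log\pi+\int_0^tp_0/Y$. Along a segment in $\mathcal K_s$ with direction $\delta$, the first two derivatives of $L$ are
$$
\dot L=-\frac{\delta\pi}{\pi}+\int_0^t\Big(\frac{\delta p_0}{Y}-\frac{p_0\,\delta Y}{Y^2}\Big),
$$
$$
\ddot L=\frac{(\delta\pi)^2}{\pi^2}+2\int_0^t\Big(\frac{p_0(\delta Y)^2}{Y^3}-\frac{\delta p_0\,\delta Y}{Y^2}\Big).
$$
The function $1/Y$ is bounded and Lipschitz. Integration by parts gives $|\dot L|\le C\|\delta\|_0$, and directly $|\ddot L|\le C\|\delta\|_0\|\delta\|_1$.

The second derivative of (5) is $\int e^L(2\,\delta p_1\dot L+p_1\dot L^2+p_1\ddot L)$. Hence
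$$
|R(P,P')|\le C\|P-P'\|_0\,\|P-P'\|_1. \tag{D1}
$$
Every distribution on a set with diameters $d_0,d_1$ in these norms thus has absolute bias at most $Cd_0d_1$.

Let $N\ge s+1$ and $h=1/N$. Use as a score $\pi$ and the six functions $\int_0^tp_{aj}$ evaluated at $t=h,2h,\dots,1$. Its dimension is $6N+1$.

Suppose that two scores differ by at most $h^{s+1}$ in each coordinate. Each difference of cumulative functions has a bounded derivative of order $s+1$. On any interval of length $(s+1)h$, it is a polynomial of degree $s$ plus a remainder of size $O(h^{s+1})$, whose derivative is $O(h^s)$. Interpolation at $s+1$ grid points gives the same bounds for the polynomial. Therefore
$$
\|P-P'\|_0\le Ch^{s+1},\qquad\|P-P'\|_1\le Ch^s .
$$
By (D1), the bias within a level set is $O(N^{-(2s+1)})$. This proves the upper bound in (b).

For (a), round the score to multiples of $h^{s+1}$. We count the possible values as in Kolmogorov and Tikhomirov (1959). The value of $\pi$ and the first $s+1$ values of each function have polynomially many possibilities in $N$. Every later value has a bounded number of possibilities, because finite differences of order $s+1$ are $O(h^{s+1})$.

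There are thus at most $e^{CN}$ cells, each with bias $O(N^{-(2s+1)})$. Take $N$ proportional to $\log M$. Small $M$ and $m$ are covered by enlarging the constants.

### D.2 A family with bias of one sign

Let $\pi=1/2$. In both arms, start from
$$
F_1(t)=t/8,\qquad S_0(t)=G_0(t)=1-t/4,
$$
where $G$ denotes the survival function of censoring. Leave the control arm unchanged.

Divide $[0,1/2]$ into $N$ windows of length $h=1/(2N)$, with left endpoints $t_k$. Fix a nonzero smooth function $\psi$ compactly supported in $(0,1)$. On window $k$, define
$$
\gamma(t)=\theta h^{s+1}\psi\Big(\frac{t-t_k}{h}\Big),\qquad
\rho(t)=\theta h^{s+1}\psi'\Big(\frac{t-t_k}{h}\Big).
$$
For $Z\in[-1,1]^N$, set
$$
G=G_0(1+Z_k\gamma),\qquad S=S_0(1+Z_k\rho)
$$
on that window in the treated arm. Keep $F_1$ fixed, and put $F_2=1-F_1-S$.

The treated subdensities are
$$
p_0=-SG'/2,\qquad p_1=G/16,\qquad p_2=G(-S'-1/8)/2 .
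$$
The perturbations and their first $s+1$ derivatives are $O(\theta)$, uniformly in $N$. Also $Y(1)=9/32$. For a small fixed $\theta$, these laws $P^Z$ therefore belong to $\mathcal K_s$.

Give $Z$ any distribution, and write $m_k=EZ_k$. The censoring survival function $\bar G$ of the pooled law satisfies $(\log\bar G)'=E(SG')/E(SG)$. On window $k$, put $D=E\{(1+Z_k\gamma)(1+Z_k\rho)\}$. Then
$$
\Big(\log\frac{\bar G}{EG}\Big)'
=\frac{(m_k+\rho\,EZ_k^2)\gamma'}{D}-\frac{m_k\gamma'}{1+m_k\gamma}
=\frac{\operatorname{var}(Z_k)\,\rho\gamma'}{(1+m_k\gamma)D}.
$$
The denominator is bounded above and away from zero. Moreover, $\rho\gamma'\ge0$, and its integral over a window is $\theta^2h^{2s+2}\int(\psi')^2$.

Thus $\log(\bar G/EG)$ is nonnegative and uniformly bounded. For $t\ge1/2$, it is at least $ch^{2s+2}\sum_k\operatorname{var}(Z_k)$.

By (5), the pooled treated CIF is $\frac18\int_0^1EG/\bar G$, while every individual CIF equals $1/8$. Hence
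$$
-\operatorname{bias}\ge cN^{-(2s+2)}\sum_{k=1}^N\operatorname{var}(Z_k). \tag{D2}
$$

### D.3 Lower bounds

For (a), let $X=Z$ be uniform on $\{-1,1\}^N$, and let $V$ be the label of a partition into $M$ subgroups. Write $\mathrm I$ for mutual information. Independence of the coordinates and Pinsker's inequality give
$$
\log M\ge\mathrm I(Z;V)\ge\sum_k\mathrm I(Z_k;V)\ge\tfrac12\sum_kE\{E(Z_k\mid V)^2\}.
$$
With $N=\lceil4\log M\rceil$, we obtain $\sum_kE\operatorname{var}(Z_k\mid V)\ge N/2$. Averaging (D2) over subgroups proves the lower bound, including for the standardized bias.

For (b), take $N=2m$. The vectors $(f(1),\dots,f(N))$, with $f$ a polynomial of degree at most $m$, form a space of dimension $m+1$. Each nonzero vector has at least $m$ nonzero coordinates. By compactness, the $m$th largest absolute coordinate on the unit sphere of this space is at least some $\delta>0$.

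Divide each vector on the sphere by $\delta$ and truncate its coordinates to $[-1,1]$. This gives a continuous odd map from $S^m$ into $[-1,1]^N$. Every image has at least $m$ coordinates equal to $\pm1$.

By the Borsuk–Ulam theorem, any continuous score of dimension $m$ agrees at $P^Z$ and $P^{-Z}$ for some image $Z$. Their equal mixture has $\sum_k\operatorname{var}(Z_k)\ge m$. Now (D2) proves (b). ∎

## Web Appendix E: Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

Let $\nu_k$ be the weighted population measure of $(X,\xi)$ arriving at checkpoint $k$. Initially, $\nu_1$ is the law of $(X,\xi)$. Let $\bar g_k$ be the $\nu_k$-mean of $g_k$ within the current subgroup. After redistribution, the measure is
$$
\nu_k^+=(g_k/\bar g_k)\,\nu_k .
$$
It has the same total mass as $\nu_k$, so all these masses are at most one.

Let $e_k$ be the weighted mass of main events in period $k$. The recursion for $Q_k$ gives
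$$
\int Q_k\,d\nu_k^+=e_k+\int Q_{k+1}\,d\nu_{k+1},
$$
with the last term absent when $k=K$. Summing shows that the bias is
$$
\sum_ke_k-\int Q_1\,d\nu_1
=\sum_k\sum_i\nu_k(\mathcal V_{ki})\,
\frac{\operatorname{cov}_{\nu_k}(g_k,Q_k\mid\mathcal V_{ki})}{E_{\nu_k}(g_k\mid\mathcal V_{ki})}. \tag{E1}
$$

Choose the partitions successively in $k$. If $g_k^+=g_k^-$, the $k$th term is zero. Otherwise put $\tilde g=(g_k-g_k^-)/(g_k^+-g_k^-)$. Both $\tilde g$ and $Q_k$ lie in $[0,1]$, and
$$
4\operatorname{cov}(\tilde g,Q_k)=\operatorname{var}(\tilde g+Q_k)-\operatorname{var}(\tilde g-Q_k).
$$

Cut the range of $\tilde g+Q_k$ into $M/2$ intervals of length $4/M$. On any subset of a resulting cell, the first variance is at most $4/M^2$, so the covariance is at most $M^{-2}$. Cutting the range of $\tilde g-Q_k$ in the same way gives covariance at least $-M^{-2}$.

The measure $\nu_k$ is absolutely continuous with respect to $\nu_1$, so $\xi$ still has no atoms. Lemma B2, applied to the normalized $\nu_k$, gives at most $M$ subgroups with $|\operatorname{cov}(\tilde g,Q_k)|\le M^{-2}$ in each. Substituting in (E1) proves the theorem. ∎

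### E.2 Proof of Corollary 1

With $\pi$ and the two CIFs fixed, the laws form a manifold. Its coordinates are $g_k$ and $S(k-1)$ in each arm, for $k=2,\dots,K$. By (1), each $Q_k$ is a positive constant divided by $S(k-1)$. Hence the $4J$ forms $dg_k,dQ_k$ are independent on this manifold.

The root terms of the Hessian vanish there because $d\pi=0$. By (A2), the restricted Hessian is a sum of $2J$ products of independent forms, with nonzero coefficients. It is therefore definite on a $2J$-dimensional subspace of the tangent space. Lemma B1 gives (a) and (b).

In particular, the proof of that lemma supplies a two-point distribution $\mu$ on the manifold with nonzero bias. Take the working subdistribution hazards to be the common ones, and take the working censoring law to be that of $\bar P$.

The first working model is correct whenever every $P_x$ lies in the support of $\mu$. The second is correct when $P_x\equiv\bar P$. The propensity score is the same in all these models. By Lemma 1(b), every estimator has worst-case error at least $|\operatorname{bias}(\mu)|/2$ over their union, for every $n$. ∎
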